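\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\nulls}{null}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}

\title{Short Proofs for Bradley's Ideal Saddle Point Preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Bradley's preconditioners for nonsingular saddle point systems with
a symmetric positive semidefinite leading block $A$. The most general of them
is defined when $A$ and a set of $\nulls(A)$ constraints form a nonsingular
subsystem, and it yields the eigenvalues $1$ and $(1\pm\sqrt5)/2$. We give a
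short, self-contained proof of this theorem, with its multiplicities, by
showing that the preconditioner is a reordering of the block diagonal
preconditioner of Murphy, Golub, and Wathen. We also write down a full set of
eigenvectors for Bradley's two block diagonal preconditioners, under the
original assumption that any remaining constraints lie in the row space of $A$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Our starting point is the symmetric saddle point system
\begin{equation}
\label{eq:K}
\underbrace{\begin{bmatrix}
A & B_1^T & B_2^T\\ B_1 & 0 & 0\\ B_2 & 0 & 0
\end{bmatrix}}_{=:\K}
\begin{bmatrix} x\\ y_1\\ y_2\end{bmatrix}
=\begin{bmatrix} f\\ g_1\\ g_2\end{bmatrix},
\end{equation}
whose $m=m_1+m_2$ constraints are split into $B_1\in\R^{m_1\times n}$ and
$B_2\in\R^{m_2\times n}$. Throughout, $A\in\R^{n\times n}$ is symmetric positive
semidefinite and $\K$ is nonsingular. We write $\nulls(A)$ for the nullity of
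$A$ and $(u;v)$ for the column vector with blocks $u$ and $v$. Blocks may be
empty, and an eigenvalue listed with multiplicity zero is absent.

A preconditioner is \emph{ideal} if the number of distinct eigenvalues of the
preconditioned matrix is bounded independently of the size of the system. The
classical example, due to Murphy, Golub, and Wathen \cite{MGW}, needs an
invertible leading block. Bradley \cite{Bradley} gives three ideal
preconditioners for singular $A$. The main result there, Theorem~4.2, concerns
the most general one, $\PP_{3,T}$. It is proved by multiplying out
$\PP_{3,T}^{-1}\K$ and simplifying with oblique projectors. Our approach is to
invert the formula that defines $\PP_{3,T}^{-1}$. The result is the classical
preconditioner, with the invertible leading block taken to be the submatrix
\[
M:=\begin{bmatrix} A & B_2^T\\ B_2 & 0\end{bmatrix},
\]
and its eigenvectors can be checked on sight.

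The theorems of \cite{Bradley} use two conditions on the splitting. We give a
name to the weaker one.

\begin{definition}[Admissibility]
The splitting in \eqref{eq:K} is \emph{admissible} if $\nulls(A)=m_2$ and $M$
is nonsingular.
\end{definition}

For an admissible splitting we have
\begin{equation}
\label{eq:ker}
\ker(A)\cap\ker(B_2)=\{0\},
\end{equation}
since $M(x;0)=0$ for any $x$ in this intersection. So if the columns of $Z_A$
are a basis of $\ker(A)$, the square matrix $L:=B_2Z_A$ is nonsingular, and
$N:=Z_AL^{-1}$ satisfies
\begin{equation}
\label{eq:N}
AN=0,\qquad B_2N=I.
\end{equation}

\begin{definition}[Minimal independence \cite{Bradley}]
The splitting in \eqref{eq:K} is \emph{minimally independent} if
$\nulls(A)=m_2$ and the rows of $B_1$ lie in the row space of $A$.
\end{definition}

Such a splitting is admissible. Indeed, $M(x;y)=0$ gives
$x^TAx=-(B_2x)^Ty=0$, so $Ax=0$ and hence $B_1x=0$. Then $\K(x;0;y)=0$, which
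forces $x=0$ and $y=0$.

Section~\ref{sec:special} treats the two block diagonal preconditioners. The
proof of the main theorem does not depend on it, and consists of
Lemma~\ref{lem:inv} in Section~\ref{sec:inv} and the verification in
Section~\ref{sec:general}. Table~\ref{tab:summary} lists the results. Works are
cited for credit only: no proof below relies on them.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & $\PP_{2,D}$ & $\PP_{3,D}$ & $\PP_{3,T}$\\ \hline
Assumption & $\nulls(A)=m$ & minimal independence & admissibility\\
Eigenvalues & $-1,\ 1$ & $-1,\ 1,\ 2$ &
  $1,\ \frac{1+\sqrt5}{2},\ \frac{1-\sqrt5}{2}$\\
Multiplicities & $m,\ n$ & $m,\ n-m_1,\ m_1$ & $n-m_1+m_2,\ m_1,\ m_1$\\
Statement in \cite{Bradley} & Theorem 2.2 & Theorem 2.6 & Theorem 4.2\\
Proof here & Remark~\ref{rem:max} & Theorem~\ref{thm:diag} &
  Theorem~\ref{thm:main}
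\end{tabular}
\caption{Spectra of the preconditioned matrices, for nonsingular $\K$ and
symmetric positive semidefinite $A$.}
\label{tab:summary}
\end{table}

\section{The preconditioners for special cases}
\label{sec:special}

Let the splitting be minimally independent, and let $W\in\R^{m_2\times m_2}$ be
symmetric positive definite. The matrix $\tilde A:=A+B_2^TW^{-1}B_2$ is positive
definite by \eqref{eq:ker}. So is $S_B:=B_1\tilde A^{-1}B_1^T$, because $B_1$
has full row rank when $\K$ is nonsingular. The preconditioner of
\cite[equation (2.4)]{Bradley} is
\[
\PP_{3,D}:=\begin{bmatrix}
\tilde A&0&0\\ 0&\tfrac12S_B&0\\ 0&0&W
\end{bmatrix}.
\]

\begin{theorem}[{\cite[Theorem 2.6]{Bradley}}]
\label{thm:diag}
If the splitting is minimally independent and $W$ is symmetric positive
definite, then $\PP_{3,D}^{-1}\K$ is diagonalizable. Its eigenvalues $-1$, $1$,
and $2$ have geometric multiplicities $m_1+m_2$, $n-m_1$, and $m_1$,
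respectively.
\end{theorem}

\begin{proof}
Write $B_1^T=AY$ and set $X:=Y-NB_2Y$. By \eqref{eq:N},
\[
B_1N=0,\qquad AX=B_1^T,\qquad B_2X=0.
\]
Hence $\tilde AX=B_1^T$ and $B_1X=S_B$. For $x\in\ker(B_1)$, $w\in\R^{m_2}$, and
$y\in\R^{m_1}$, direct multiplication now gives
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
v & \K v & \PP_{3,D}\,v\\ \hline
(x;\,0;\,W^{-1}B_2x) & (\tilde Ax;\,0;\,B_2x) & (\tilde Ax;\,0;\,B_2x)\\
(-Nw;\,0;\,W^{-1}w) & (B_2^TW^{-1}w;\,0;\,-w) & (-B_2^TW^{-1}w;\,0;\,w)\\
(\lambda Xy;\,2y;\,0) & ((\lambda+2)B_1^Ty;\,\lambda S_By;\,0) &
   (\lambda B_1^Ty;\,S_By;\,0).
\end{array}
\]
The first row supplies $n-m_1$ independent eigenvectors for $1$, and the second
supplies $m_2$ for $-1$. The third supplies $m_1$ for each root $\lambda=2,-1$
of $\lambda^2=\lambda+2$. The two families for $-1$ are independent of each
other, as their middle blocks show. We thus have a basis of $n+m$ eigenvectors.
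\end{proof}

\begin{remark}
\label{rem:max}
When $\nulls(A)=m$, we take $m_1=0$. Then $\PP_{3,D}$ becomes the preconditioner
$\PP_{2,D}$ of Greif and Sch\"otzau \cite{GS}, and we recover the eigenvalues
$1$ and $-1$ with multiplicities $n$ and $m$. The first two rows above are the
known eigenvectors for that case; see \cite{GS} and
\cite[Theorem 2.2]{Bradley}.
\end{remark}

\section{An inverse formula for the subsystem}
\label{sec:inv}

From here on, we assume only that the splitting is admissible. Let the columns
of $Z$ be a basis of $\ker(B_2)$. Since $A$ is semidefinite, \eqref{eq:ker}
shows that $Z^TAZ$ is positive definite. The matrix $V:=Z(Z^TAZ)^{-1}Z^T$
satisfies
\begin{equation}
\label{eq:V}
VAZ=Z,\qquad VB_2^T=0.
\end{equation}
The formula below is known from the work of Estrin and Greif \cite{EG15} on
maximally rank-deficient leading blocks; see also \cite[Remark 4.5]{Bradley}.
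We derive it by the standard null space method \cite{BGL}, with the particular
solution chosen in $\ker(A)$.

\begin{lemma}
\label{lem:inv}
If the splitting is admissible, then
$M^{-1}=\begin{bmatrix} V&N\\ N^T&0\end{bmatrix}$.
\end{lemma}

\begin{proof}
Suppose $Ax+B_2^Ty=f$ and $B_2x=g$. By \eqref{eq:N}, $x-Ng\in\ker(B_2)$, so
$x=Zu+Ng$ for some $u$, and
\[
AZu+B_2^Ty=f.
\]
Multiplying this by $V$ gives $Zu=Vf$, by \eqref{eq:V}. Multiplying it by $N^T$
gives $y=N^Tf$, by \eqref{eq:N}. Thus $(x;y)=(Vf+Ng;\,N^Tf)$.
\end{proof}

\section{The preconditioner for the general case}
\label{sec:general}

With $S:=B_1VB_1^T$, the preconditioner of \cite[equation (4.2)]{Bradley} is
defined by
\begin{equation}
\label{eq:P3T}
\PP_{3,T}^{-1}:=\begin{bmatrix}
V&0&N\\ 0&S^{-1}&0\\ N^T&0&0
\end{bmatrix}.
\end{equation}
(In \cite{Bradley}, $Z_A$ is normalized so that $L$ is symmetric, and $N^T$
appears as $L^{-1}Z_A^T$.) The four corner blocks of \eqref{eq:P3T} are exactly
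those of $M^{-1}$, and this observation yields the main theorem.

\begin{theorem}[{\cite[Theorem 4.2]{Bradley}}]
\label{thm:main}
Let $\K$ be nonsingular, with $A$ symmetric positive semidefinite and the
splitting admissible. Then $S$ is nonsingular and $\PP_{3,T}^{-1}\K$ is
diagonalizable. Its eigenvalues $1$, $\frac{1+\sqrt5}{2}$, and
$\frac{1-\sqrt5}{2}$ have geometric multiplicities $n-m_1+m_2$, $m_1$, and
$m_1$, respectively.
\end{theorem}

\begin{proof}
Order the unknowns and the equations as $(x;y_2;y_1)$, which changes the
preconditioned matrix only by a similarity. Put
$C:=\begin{bmatrix}B_1&0\end{bmatrix}\in\R^{m_1\times(n+m_2)}$ and
\[
\hat\K:=\begin{bmatrix}M&C^T\\ C&0\end{bmatrix},\qquad
\hat\PP:=\begin{bmatrix}M&0\\ 0&S\end{bmatrix}.
\]
Then $\hat\K$ is the reordered $\K$, and $S=CM^{-1}C^T$ by
Lemma~\ref{lem:inv}. For any $\lambda\in\R$ and $y\in\R^{m_1}$, the vector
$v:=(\lambda M^{-1}C^Ty;\,y)$ therefore satisfies
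\begin{equation}
\label{eq:key}
\hat\K v=\begin{bmatrix}(\lambda+1)C^Ty\\ \lambda Sy\end{bmatrix},\qquad
\hat\PP v=\begin{bmatrix}\lambda C^Ty\\ Sy\end{bmatrix}.
\end{equation}
If $Sy=0$, the choice $\lambda=-1$ gives $\hat\K v=0$, so $y=0$. Hence $S$ is
nonsingular, and $C$ has rank $m_1$. By Lemma~\ref{lem:inv}, the reordered
matrix \eqref{eq:P3T} is $\hat\PP^{-1}$.

By \eqref{eq:key}, $\hat\K v=\lambda\hat\PP v$ whenever $\lambda^2=\lambda+1$.
As $y$ is arbitrary, each of $\frac{1\pm\sqrt5}{2}$ has $m_1$ independent
eigenvectors. Also $\hat\K(w;0)=\hat\PP(w;0)$ for every $w\in\ker(C)$, which
gives $n+m_2-m_1$ independent eigenvectors for $1$. The three eigenvalues are
distinct and the three counts sum to $n+m$, so these eigenvectors form a basis.
\end{proof}

\begin{remark}
In the original ordering, the proof shows that
\[
\PP_{3,T}=\begin{bmatrix}A&0&B_2^T\\ 0&S&0\\ B_2&0&0\end{bmatrix}.
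\]
The hypothesis $\nulls(A)=m_2$ serves only to express $M^{-1}$ through $V$ and
$N$. If we take this display as the definition, with $S:=CM^{-1}C^T$, the same
conclusion holds whenever $\K$ and $M$ are nonsingular.
\end{remark}

\section{Discussion and conclusions}

We have proved Bradley's main theorem, under its original hypotheses, from one
linear solve and the identity \eqref{eq:key}. The proof in \cite{Bradley}
identifies $AV$ as an oblique projector by a rank argument (Lemma~3.1 there),
matches it with a second projector built from $Z_A$, and shows by a separate
argument that $S$ is invertible. It then reduces three coupled eigenvalue
equations to one, which is solved with a third projector. Here
Lemma~\ref{lem:inv} replaces the first two steps, and \eqref{eq:key} gives both
the invertibility of $S$ and the eigenvectors for $\frac{1\pm\sqrt5}{2}$.
Similarly, our proof of Theorem~\ref{thm:diag} dispenses with the projector
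theorem of \cite{EG16} and the two lemmas that \cite{Bradley} derives from it.

The ingredients are not new. The spectrum of $\hat\PP^{-1}\hat\K$ is the one
found by Murphy, Golub, and Wathen \cite{MGW}, and explicit eigenvectors of the
kind used in \eqref{eq:key} are standard; see, e.g., \cite{dSL}. Treating a
saddle point submatrix as a single leading block is done, for positive definite
$A$, by Beik and Benzi \cite{BB}. Our contribution is to recognize $\PP_{3,T}$
as an instance of this construction, which explains why the golden ratio
appears in its spectrum. We are not aware of an earlier statement of this
identification. The closest later work, by Bradley and Greif \cite{BG}, treats a
different, positive definite preconditioner with four eigenvalues, and its
analysis again proceeds through projectors.

\begin{thebibliography}{9}

\bibitem{BB}
F.~P.~A. Beik and M.~Benzi,
\emph{Iterative methods for double saddle point systems},
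SIAM J. Matrix Anal. Appl., 39 (2018), pp.~902--921.

\bibitem{BGL}
M.~Benzi, G.~H. Golub, and J.~Liesen,
\emph{Numerical solution of saddle point problems},
Acta Numer., 14 (2005), pp.~1--137.

\bibitem{Bradley}
S.~Bradley,
\emph{Ideal preconditioners for saddle point systems with a rank-deficient
leading block}, arXiv:1807.08590, 2018.

\bibitem{BG}
S.~Bradley and C.~Greif,
\emph{Augmentation-based preconditioners for saddle-point systems with singular
leading blocks}, Electron. Trans. Numer. Anal., 60 (2024), pp.~221--237;
arXiv:2206.13624.

\bibitem{dSL}
E.~de~Sturler and J.~Liesen,
\emph{Block-diagonal and constraint preconditioners for nonsymmetric indefinite
linear systems. Part I: Theory},
SIAM J. Sci. Comput., 26 (2005), pp.~1598--1619.

\bibitem{EG15}
R.~Estrin and C.~Greif,
\emph{On nonsingular saddle-point systems with a maximally rank deficient
leading block}, SIAM J. Matrix Anal. Appl., 36 (2015), pp.~367--384.

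\bibitem{EG16}
R.~Estrin and C.~Greif,
\emph{Towards an optimal condition number of certain augmented Lagrangian-type
saddle-point matrices}, Numer. Linear Algebra Appl., 23 (2016), pp.~693--705.

\bibitem{GS}
C.~Greif and D.~Sch\"otzau,
\emph{Preconditioners for saddle point linear systems with highly singular
$(1,1)$ blocks}, Electron. Trans. Numer. Anal., 22 (2006), pp.~114--121.

\bibitem{MGW}
M.~F. Murphy, G.~H. Golub, and A.~J. Wathen,
\emph{A note on preconditioning for indefinite linear systems},
SIAM J. Sci. Comput., 21 (2000), pp.~1969--1972.

\end{thebibliography}
\end{document}
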